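# From expected regret to value at risk in stochastic bandit problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit policy with a small expected regret may still incur a large regret with a non-negligible probability. For upper confidence bound policies this defect disappears when the horizon is known. We determine how much of the risk can be removed in an *arbitrary* stochastic bandit problem. Suppose that an expected regret $r$ is achievable in $n$ rounds, that the variances are at most $\sigma^2$, and that the gap functions span a space of dimension $d\le\infty$. Let $\delta\le 1/n$, $L=\log(1/\delta)$ and $r^2L\le\sigma^2n$. We prove that a regret of order
$$\min\{drL,\ (\sigma^2nrL^2)^{1/3}\}$$
is achievable with probability $1-\delta$, and that in some problems no policy does better. We also find, up to universal constants, the worst-case trade-off between expected regret and value at risk. It is polynomial even when the horizon is known. Finally, for expected regret $O(n^\alpha)$ with $1/2\le\alpha<1$, we show that an integral test decides which regret tails can always be achieved.

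*Key words:* stochastic bandits, risk analysis, value at risk, variance, high probability bound

## 1. Introduction and notations

This paper studies the *risk* of a large regret in stochastic bandit problems. Such problems are usually ranked by the smallest expected regret that can be achieved in them. A decision maker who plays only once wants a bound that is almost certain to hold. We ask what the first kind of guarantee implies about the second.

An *instance* $\nu$ assigns to every arm $a$ of an arbitrary set a distribution $\nu(a)$ of a reward in $[0,1]$, possibly accompanied by a side observation. Let $\mu(a)$ be the mean reward, $\mu^*=\sup_a\mu(a)$ and $\Delta(a)=\mu^*-\mu(a)$. In round $t$, a possibly randomized policy pulls an arm $I_t$ and receives a reward $X_t$. Its *pseudo-regret*, which we simply call the regret, is
$$R_n\triangleq\sum_{t=1}^n\Delta(I_t).$$

A *problem* is a known set $\mathcal C$ of instances with the same arms. This is the framework of Foster et al. [7]. It includes $K$-armed, linear and convex bandits. Taking decision rules as arms, it also includes contextual bandits with i.i.d. contexts and episodic reinforcement learning. The *value at risk* of a problem is
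$$\mathrm{VaR}_n(\mathcal C,\delta)\triangleq\inf\{x:\ \text{some policy has }\mathbb P_\nu(R_n>x)\le\delta\text{ for all }\nu\in\mathcal C\}.$$
We write $\mathrm{VaR}_n(\mathcal C,\delta,\bar r)$ when the policy must also satisfy $\mathbb E_\nu[R_n]\le\bar r$ for all $\nu\in\mathcal C$. In both definitions the policy may depend on $n$ and $\delta$.

The risk analysis of bandit policies was initiated by Audibert, Munos and Szepesvári [2]. They found that the regret of UCB1 and UCB-V has only polynomial tails. They also showed that a policy that knows $n$ can combine logarithmic expected regret with
$$\mathbb P\Big(R_n>24\sum_{k:\Delta_k>0}\Big(\frac{\sigma_k^2}{\Delta_k}+2\Big)\log n\Big)=O(1/n),\tag{1}$$
where $\Delta_k$ and $\sigma_k^2$ are the gap and the variance of arm $k$. Salomon and Audibert [17] proved that no anytime policy does this. Fan and Glynn [6] and Simchi-Levi et al. [18] quantified the conflict between instance-dependent regret and light tails. Lee and Oh [13] obtained the bound $O(\sqrt{Kn}\log(1/\delta))$ for all $\delta$ at once, as conjectured in [12, Section 17.1]. Each of these results concerns a particular family of problems.

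Less is known in general. Ma et al. [14] and Bongole et al. [3] developed tools for bounding minimax quantiles from below. The work closest to our upper bounds runs about $\log(1/\delta)$ independent copies of a policy. Arora et al. [1] control the copy with the median reward, but keep playing all the copies. Cutkosky et al. [4] convert expected regret bounds into high probability bounds, but comparing the copies costs at least order $\sqrt n$. These works leave open whether a small expected regret, logarithmic for instance, always comes with a guarantee like (1).

Our first major contribution is a negative answer, together with the exact order of what can be guaranteed (Theorem 3). The worst value at risk among problems with expected regret $r$, variance $\sigma^2$ and dimension $d$ is of order
$$drL\ \wedge\ (\sigma^2nrL^2)^{1/3}\qquad\text{when } r^2L\le\sigma^2n.\tag{2}$$
In particular, a problem with *bounded* expected regret can force every policy to have a value at risk of order $n^{1/3}(\log n)^{2/3}$ at level $1/n$, and it can force nothing larger (Corollary 1).

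To see where the exponent comes from, take $K$ arms, of which one is worse than the others by $1/K$. Picking an arm at random and dropping it if it disappoints costs about $K$ with probability $1/K$. The expected regret is therefore bounded. A cautious player must either spread the pulls evenly and pay $n/K^2$, or trust some arm and risk $K\log n$. The two costs agree when $K^3=n/\log n$.

The second major contribution is the trade-off between expectation and risk (Theorem 5). For constant $r$ and $\sigma$, and $\log n\lesssim\bar r\le n^{1/3-\varepsilon}$, it reads
$$\sup_{\mathcal C}\ \mathrm{VaR}_n(\mathcal C,1/n,\bar r)=\Theta\Big(\sqrt{\frac{n\log n}{\bar r}}\Big).\tag{3}$$
Thus, in contrast with (1), insisting on logarithmic expected regret can force a value at risk of order $\sqrt n$, although the horizon is known.

The last part of the paper (Section 6) considers all confidence levels at once. If the expected regret can be made $O(\sqrt t)$ at every horizon $t$, one anytime policy achieves $\mathbb P(R_n>Cz\sqrt n)\le e^{-\psi(z)}$ whenever $\int_1^\infty\psi(z)z^{-2}\,dz<\infty$. This condition is necessary in general (Theorems 6 and 7). As a by-product, the bound of Lee and Oh has no analogue for concave rewards on an interval (Corollary 2).

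## 2. Notation

We write $u\wedge v$ and $u\vee v$ for the minimum and the maximum, and $u_+=u\vee0$. The relation $f\asymp g$ means that $f/g$ lies between two positive universal constants. The *dimension* of a problem is the dimension of the linear span of its gap functions. It is at most $K$ for $K$ arms, and at most $p+1$ for linear bandits with $p$ features.

We use the following standard facts.

- **(F1)** If $M_0=0$ and each increment of the martingale $M$ conditionally lies in an interval of length $\ell$, then $\mathbb P(\max_{s\le t}M_s\ge y)\le e^{-2y^2/(t\ell^2)}$ (Hoeffding–Azuma, see [8]).
- **(F2)** A sum of independent $[0,B]$-valued variables with total mean at most $u$ is at least $y$ with probability at most $(eu/y)^{y/B}$.
- **(F3)** A walk from $0$ with i.i.d. $\pm1$ steps of mean $\theta>0$ ever reaches $-h$ with probability $(\frac{1-\theta}{1+\theta})^h\le e^{-2\theta h}$. If the mean is $-\theta$, it reaches $-h$ after $h/\theta$ steps on average.
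- **(F4)** $\log\frac{1+\theta}{1-\theta}\le2.2\,\theta$ for $0\le\theta\le1/2$.

**Assumption A1.** Given the past and $I_t$, the outcome of round $t$ has law $\nu(I_t)$. Rewards lie in $[0,1]$.

Our algorithms run $m$ independent copies of a *base policy*. In each round one copy plays, and only that copy sees the outcome. By A1 we may generate $m$ independent runs of the base policy in advance, and regard the algorithm as choosing the order in which they are revealed. Let $G^i_s$ and $R^i_s$ be the total reward and the regret of the first $s$ plays of copy $i$. Then
$$G^i_s=s\mu^*-R^i_s+M^i_s,\tag{4}$$
where $M^i$ is the martingale of centered rewards.

## 3. The RACE algorithm

### 3.1. The algorithm

Let $m$ be even. The algorithm builds a reference path $H_0=0,H_1,H_2,\dots$ The *lag* of a copy $i$ that has made $s$ plays is
$$\max_{0\le u\le s}\big\{(H_s-H_u)-(G^i_s-G^i_u)\big\}.$$

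> **RACE policy.** In stage $s=1,2,\dots$, repeat the following until $m/2$ copies have made $s$ plays: among the copies with fewer than $s$ plays, let one with the smallest lag play once. Then set $H_s$ to a median of the $m/2$ available values $G^i_s$.

The median of independent copies appears in [1], and the lag is Page's cumulative sum statistic [16]. A copy that falls behind is only suspended, so no threshold is needed. In particular, the algorithm knows neither the variance, nor the range of the rewards, nor the regret of the base policy. The maximum over $u$ prevents a copy from using early luck to hide later losses.

### 3.2. A bound on the regret

**Theorem 1.** *Consider an instance whose variances are at most $\sigma^2$. Let $t=\lceil2n/m\rceil$, let $\rho$ be the expected regret of the base policy after $t$ plays, and let $D\ge1\vee16\rho\vee4\sigma\sqrt t$. Then RACE satisfies $\mathbb E[R_n]\le m\rho$. Moreover, for all $x>0$ and $0<\kappa\le D/2$,*
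$$\mathbb P\Big(R_n>g(\kappa)\,m\rho+\frac{Dx}{\kappa}\Big)\le e^{-x}+e^{-m/32},\qquad g(\kappa)\triangleq\frac2\kappa\,e^{12\kappa+\kappa^2/4}.\tag{5}$$
*In particular, for $\kappa=1/12$,*
$$\mathbb P(R_n>66\,m\rho+12Dx)\le e^{-x}+e^{-m/32}.\tag{6}$$

*Proof.* See Section A.1.

The noise level $\sigma\sqrt t$ is not multiplied by $m$ in these bounds. Adding copies shortens each run, and hence *reduces* the noise term.

## 4. The SHARE algorithm

In finite dimension the copies can be controlled without looking at their rewards. Let $\mathcal F$ be the span of the gap functions, and suppose that $\dim\mathcal F\le d<\infty$. Each copy holds a *pending* arm, the one it would pull next. For $f\in\mathcal F$, let $y_j(f)$ be the sum of $f$ over the past pulls and the pending arm of copy $j$. The *share* of copy $j$ is
$$\sup_{f\in\mathcal F}\frac{|y_j(f)|}{\sum_{i=1}^m|y_i(f)|},\qquad\text{with }0/0=0.$$

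> **SHARE policy.** In each round, let a copy with the smallest share play.

Shares are the *sensitivities* of Langberg and Schulman [11]. The next lemma is the known Auerbach basis bound for them (see [5]).

**Lemma 1.** *The shares sum to at most $d$.*

*Proof.* The vectors $(y_j(f))_{j\le m}$ form a subspace $W\subset\mathbb R^m$ of dimension $d'\le d$. Choose $e^1,\dots,e^{d'}$ in the $\ell_1$ unit ball of $W$ so as to maximize the volume they span. By Cramer's rule, the coordinates of any $y\in W$ in this basis are at most $\|y\|_1$ in absolute value. The share of $j$ is therefore at most $\sum_k|e^k_j|$. Sum over $j$. □

**Theorem 2.** *Consider an instance of the problem, and let $\rho$ be the expected regret of the base policy after $n$ plays. Then SHARE satisfies $\mathbb E[R_n]\le m\rho$ and, for all $x\ge2m$,*
$$\mathbb P(R_n\ge x)\le\Big(\frac{2em\rho}{x}\Big)^{m/(2d)}.\tag{7}$$

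*Proof.* The first claim follows from $R_n\le\sum_jR^j_n$.

Let $S$ be the value of $\sum_jy_j(\Delta)$ at the start of round $n$. Then $R_n\le S$, and $\sum_jy_j(\Delta)$ never decreases with time. By Lemma 1, a copy plays only when its share is at most $d/m$. Considering its last play, we see that the regret incurred by copy $j$ is at most $R^j_n\wedge(dS/m)$. The pending arms contribute at most $m$ to $S$. Hence
$$S\le m+Y(S),\qquad\text{where }Y(y)\triangleq\sum_{j=1}^m\Big(R^j_n\wedge\frac{dy}{m}\Big).$$
The ratio $Y(y)/y$ is nonincreasing. So $S\ge x$ implies $Y(x)\ge x(1-m/S)\ge x/2$. Apply (F2) to $Y(x)$ with $B=dx/m$. □

For UCB-V, more exploration raises the expected regret and steepens the polynomial tail [2, Corollary 1]. Theorem 2 provides the same control for every policy in every finite-dimensional problem.

## 5. The value at risk

Fix $n$. A problem is *of type* $(r,\sigma,d)$ if some policy has $\mathbb E_\nu[R_n]\le r$ on all its instances, its variances are at most $\sigma^2$, and its dimension is at most $d$. Here $0\le\sigma\le1/2$ and $d\in\{2,3,\dots\}\cup\{\infty\}$. Throughout this section,
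$$L\triangleq\log(1/\delta),\qquad V\triangleq(\sigma^2nrL^2)^{1/3}.$$
Note that $rL\le V$ if and only if $r^2L\le\sigma^2n$, and that in this case $V\le\sigma^2n/r$.

**Theorem 3.** *Let $n\ge3$, $r\ge4$ and $\delta\le1/n$. Let $\Psi$ be the supremum of $\mathrm{VaR}_n(\mathcal C,\delta)$ over the problems of type $(r,\sigma,d)$.*

*(i) If $r^2L\le\sigma^2n$, then $\Psi\asymp drL\wedge V$.*

*(ii) If $r^2L>\sigma^2n$ and $d=\infty$, then $\Psi\asymp n\wedge rL$.*

The next two subsections prove this theorem.

### 5.1. Upper bounds

These bounds only require $L\ge1$ and $r\ge1$. Take a base policy with expected regret at most $r$.

Run SHARE with $m=\lceil2dL\rceil$ and put $x=2e^2mr$ in (7). This gives $\mathrm{VaR}_n(\mathcal C,\delta)\le45\,drL$.

Next, run RACE with $m=2\lceil16(L+1)+V/r\rceil$. In (6), take $x=L+1$ and $D=16r+2+4\sigma\sqrt{2n/m}$. The failure probability is at most $2e^{-L-1}\le\delta$. Since $m\ge V/r$, we have $L\sigma\sqrt{n/m}\le V$. Therefore
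$$\mathrm{VaR}_n(\mathcal C,\delta)\le C\,(rL+V)\tag{8}$$
with $C$ universal. Together with $R_n\le n$, these are the upper bounds in Theorem 3.

### 5.2. Lower bounds

Fix $\sigma>0$ and $0<\theta\le1/2$. A *good* arm pays $\frac12+\sigma$ with probability $\frac{1+\theta}2$, and $\frac12-\sigma$ otherwise. For a *poor* arm the two probabilities are exchanged, so its gap is $2\sigma\theta$.

To *test* an arm is to pull it until its low payoffs outnumber its high payoffs by $h=\lceil1/\theta\rceil\le3/(2\theta)$. By (F3),
$$\begin{aligned}&\text{a test of a good arm never ends with probability at least }1-e^{-2},\\&\text{a test of a poor arm has expected regret }2\sigma h\le3\sigma/\theta.\end{aligned}\tag{9}$$

**Theorem 4.** *Let $K\ge2$, $r\ge4$ and $\theta=8\sigma/(Kr)$. Consider the $K$-armed problem in which exactly one arm is poor and the others are good.*

*(i) Some anytime policy has $\mathbb E[R_n]\le r$ for all $n$, on every instance.*

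*(ii) For every policy and every $0<v<64\sigma^2n/(K^3r^2)$, there is an instance on which*
$$\mathbb P\Big(R_n>\frac{Krv}4\Big)\ge\frac1{2K}\exp\Big(-3v-4\sqrt{v\log(2K)}\Big).\tag{10}$$

*Proof.* (i) Test a uniformly drawn arm, and start afresh whenever a test ends. By (9), each test has expected regret at most $3\sigma/(K\theta)=3r/8$. Each test is the last one with probability at least $(1-e^{-2})/2>3/8$. The claim follows.

(ii) Let $s=\lfloor v/\theta^2\rfloor$. Then $s<n/K$, so some arm is pulled more than $s$ times. Let $A_k$ be the event that $k$ is the first such arm. These events form a partition. They depend only on the randomization of the policy and on the first $s$ payoffs of each arm.

Let $\mathbb P_k$ refer to the instance where $k$ is poor, and $\mathbb P_0$ to the one where all arms are good. Then
$$\mathbb P_k(A_k)=\mathbb E_0[\Lambda_k\mathbf 1_{A_k}],\qquad\Lambda_k=\Big(\frac{1-\theta}{1+\theta}\Big)^{S_k},$$
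where $S_k$ is the number of high payoffs minus the number of low payoffs among the first $s$ payoffs of arm $k$.

By (F1) and a union bound, with $\mathbb P_0$-probability at least $1/2$ we have $S_k\le s\theta+\sqrt{2s\log(2K)}$ for all $k$. On this event (F4) gives $\Lambda_k\ge\lambda\triangleq\exp(-3v-4\sqrt{v\log(2K)})$ for all $k$. Thus $\sum_k\mathbb P_k(A_k)\ge\lambda/2$. Finally, if $k$ is poor, then on $A_k$ the regret is at least $2\sigma\theta(s+1)>Krv/4$. □

*Proof of the lower bounds in Theorem 3.* (i) Let $u=V/(rL)\ge1$, $K=d\wedge\lfloor2u\rfloor$ and $v=L/24$. The problem of Theorem 4 has type $(r,\sigma,d)$. The condition on $v$ holds because $64\sigma^2n/(K^3r^2)=64Lu^3/K^3\ge8L$. Moreover $2K\le4u\le n^{1/3}$, so $\log(2K)\le L/3$. The right side of (10) is then at least
$$\exp\Big(-L\Big(\tfrac13+\tfrac18+\tfrac4{\sqrt{72}}\Big)\Big)>\delta.$$
Hence $\Psi\ge KrL/96\ge(drL\wedge V)/96$.

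(ii) Take $N$ arms, of which an unknown set of $\lceil N/(r+1)\rceil$ always pay $1$ and the others always pay $0$. Sampling uniformly until a $1$ appears has expected regret at most $r$.

Let $x=n\wedge\lfloor rL\rfloor$ and draw the set uniformly. The first $x$ pulls of any policy all miss it with probability at least $\prod_{i=0}^{x-1}\big(1-\frac{\lceil N/(r+1)\rceil}{N-i}\big)$. As $N\to\infty$, this tends to $(1+1/r)^{-x}>\delta$. Hence $\Psi\ge x$. □

**Remark 1.** Take $v=1/\log(2K)$ and $K^3\le\sigma^2n/r^2$ in Theorem 4. Every policy then has $\mathbb P\big(R_n>\frac{Kr}{4\log(2K)}\big)\ge e^{-7}/K$ on some instance. So below the cube-root threshold, Markov's inequality is already the best general bound, up to logarithmic factors.

A single problem can serve for all horizons.

**Corollary 1.** *There is a problem $\mathcal C$ in which an anytime policy has $\mathbb E_\nu[R_n]\le5$ for all $n$ and $\nu$, and yet*
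$$\mathrm{VaR}_n(\mathcal C,1/n)=\Theta\big(n^{1/3}(\log n)^{2/3}\big).$$

*Proof.* The arms are $0,1,2,\dots$ An instance has a parameter $K\ge2$. Its arms $1,\dots,K$ form an instance of Theorem 4 with $r=4$ and $\sigma=1/2$. Every other arm always pays $1/(2K)$, and so has gap $1/2$. One pull of arm $0$ reveals $K$, which gives the bound on the expectation. The upper bound on the value at risk is (8).

For fixed $K$, a pull of an outside arm can be replaced by a pull of arm $1$ whose payoff is ignored. This does not increase the regret, since arm $1$ has gap at most $1/K$. The lower bound just proved for Theorem 3(i) therefore applies. □

### 5.3. The trade-off between expectation and risk

The policy behind (8) may have an expected regret of order $V$. The next result gives the risk that must be accepted in exchange for a smaller expectation.

**Theorem 5.** *Let $n$ exceed a universal constant, and let $\delta\le1/n$, $r\ge32$ and $100\,rL\le\bar r\le V$. Put $w=V/\bar r$. Then, over the problems of type $(r,\sigma,\infty)$,*
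$$\sup_{\mathcal C}\ \mathrm{VaR}_n(\mathcal C,\delta,\bar r)\ \asymp\ V\sqrt{\frac{w}{\log(ew)}}\ =\ \sigma L\sqrt{\frac{nr}{\bar r\,\log(ew)}}.$$

*Proof of the upper bound.* Run RACE with the largest even $m\le\bar r/r$. Then $\mathbb E[R_n]\le\bar r$, and $m\ge0.98\,\bar r/r\ge32(L+1)$.

We have $r\le V/L$ and $\sigma\sqrt{nr/\bar r}=V\sqrt w/L$. So Theorem 1 applies with $D=CV\sqrt w/L$, for a universal $C\ge2$. Take $x=L+1$ and $\kappa=1\vee\sqrt{(\log w)/13}$. Then $\kappa\le\sqrt w\le D/2$ and $g(\kappa)\le2e^{13\kappa^2}\le2e^{13}w$. By (5), with probability at least $1-\delta$,
$$R_n\le2e^{13}V+2CV\sqrt w/\kappa,$$
which has the announced order. □

The lower bound is proved in Section A.2. It uses a finitely-armed problem in which most arms are visibly useless, so that finding a plausible arm costs about $r$. A policy with budget $\bar r$ can then spread its pulls over only about $\bar r/r$ plausible arms, and a few of these may be poor.

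## 6. Risk bounds at all confidence levels

We now look for one policy that is tuned neither to $n$ nor to $\delta$. Fix $\alpha\in[1/2,1)$ and put $\gamma=\alpha/(1-\alpha)\ge1$. A problem has *rate* $(c,\alpha)$, where $c\ge1$, if for every $t$ some policy has $\mathbb E_\nu[R_t]\le ct^\alpha$ on all its instances.

Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing. We consider the condition
$$\int_1^\infty\frac{\psi(z)}{z^{1+\gamma}}\,dz<\infty.\tag{11}$$

### 6.1. Upper bound

**Theorem 6.** *If (11) holds, there is a constant $C=C(\alpha,\psi)$ such that every problem with rate $(c,\alpha)$ admits an anytime policy satisfying*
$$\mathbb P_\nu(R_n>Ccz\,n^\alpha)\le e^{-\psi(z)}\qquad\text{for all }\nu,\text{ all }n\text{ and all }z\ge1.\tag{12}$$

*Proof.* See Section A.3.

The policy begins with a short and very reliable run of RACE, and continues with runs that are more accurate but less reliable. Each completed run is kept as a fallback. Its arms are replayed if later earnings fall too far below its average. Replaying past decisions is a familiar device, used for instance by Pacchiano et al. [15].

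### 6.2. Lower limits on the tail

**Theorem 7.** *For every $\alpha\in[1/2,1)$ there is a problem with Bernoulli rewards and rate $(2^{\gamma+4},\alpha)$ with the following property. If (11) fails, then (12) fails for every $C$, even if the policy is allowed to depend on $n$.*

*Proof.* See Section A.4.

For $\alpha=1/2$, an exponent $\psi(z)$ of order $z/\log^2z$ is thus always achievable, while $z/\log z$ is not. The exponent $\psi(z)=z$, which is achievable with $K$ arms [13], already fails in a very simple problem.

**Corollary 2.** *Let the arms be the points of $[0,1]$, with Bernoulli rewards whose mean is a concave $1$-Lipschitz function. If a policy satisfies $\mathbb P(R_n>zx)\le e^{-z}$ for all $z\ge1$ on all such instances, then $x=\Omega(\sqrt{n\log n})$.*

*Proof.* See Section A.4.

## 7. Open problem

All our upper bounds rely on Assumption A1. It makes the copies independent, and it guarantees that a decision that was good in the past is still good. Both properties are lost in contextual bandits whose contexts are chosen by an adversary, even if the rewards remain stochastic. Is (11) still sufficient in that setting?

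## A. Proofs of the results

### A.1. Proof of Theorem 1

Every stage lasts at least $m/2$ rounds. So the first $n$ rounds belong to stages $1,\dots,t$, and no copy plays more than $t$ times. This gives $\mathbb E[R_n]\le m\rho$.

Call copy $i$ *regular* if $R^i_t\le D$ and $\max_{s\le t}|M^i_s|\le D$. By the inequalities of Markov and Kolmogorov, a copy is irregular with probability at most $1/16+1/16$. Let $\mathcal A$ be the event that fewer than $m/4$ copies are irregular. By (F1), $\mathbb P(\mathcal A)\ge1-e^{-m/32}$.

**Claim.** *On $\mathcal A$, if a copy $i$ that has made $s$ plays is selected in one of the first $n$ rounds, then for all $u\le s$,*
$$R^i_s-R^i_u\le9D+M^i_s-M^i_u.\tag{13}$$

*Proof.* By (4), a regular copy $j$ has $G^j_u-u\mu^*\in[-2D,D]$ for all $u\le t$. Among the values that define $H_u$, at least $m/4$ are $\le H_u$ and at least $m/4$ are $\ge H_u$. Both groups contain a regular copy, so
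$$H_u-u\mu^*\in[-2D,D].\tag{14}$$
The lag of a regular copy is therefore at most $6D$.

In every round more than $m/2$ copies are eligible, and one of them is regular. Hence the selected copy has lag at most $6D$ too. With (14), this gives
$$G^i_s-G^i_u\ge H_s-H_u-6D\ge(s-u)\mu^*-9D.$$
Now apply (4). □

Let $\tau_i$ be the first $s\le t$ with $R^i_s>D$, and let $\tau_i=\infty$ if there is none. Define
$$Y_i=\begin{cases}R^i_t&\text{if }\tau_i=\infty,\\12D+W_i&\text{otherwise,}\end{cases}\qquad W_i=\max_{\tau_i\le s\le t}(M^i_s-M^i_{\tau_i}).$$
These variables are i.i.d.

On $\mathcal A$, the regret incurred by copy $i$ is at most $Y_i$. This is clear if the copy makes at most $\tau_i$ plays. Otherwise, apply (13) at its last selection with $u=\tau_i$. This bounds its regret by $(D+1)+9D+W_i+1\le Y_i$. Thus $R_n\le\sum_iY_i$ on $\mathcal A$.

Let $\lambda=\kappa/D\le1/2$. Since $e^z\le1+z+z^2$ for $z\le1$, the process $\exp(2\lambda M^i_s-4\lambda^2\sigma^2s)$ is a supermartingale. Also $4\lambda^2\sigma^2t\le\kappa^2/4$. Condition on the run of copy $i$ up to a finite $\tau_i$. The maximal inequality then gives $\mathbb P(W_i\ge y)\le e^{\kappa^2/4-2\lambda y}$, and integration gives $\mathbb E[e^{\lambda W_i}]\le1+e^{\kappa^2/4}$. So the conditional expectation of $e^{\lambda Y_i}$ is at most $2e^{12\kappa+\kappa^2/4}=\kappa g(\kappa)$.

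If $\tau_i=\infty$, convexity gives $e^{\lambda Y_i}-1\le e^\kappa R^i_t/D$. Combining the two cases,
$$\mathbb E[e^{\lambda Y_i}]\le1+\kappa g(\kappa)\,\frac{\mathbb E[R^i_t\wedge D]}{D}\le e^{\lambda g(\kappa)\rho}.$$
Chernoff's bound yields $\mathbb P\big(\sum_iY_i>g(\kappa)m\rho+x/\lambda\big)\le e^{-x}$, which proves (5). Finally, $g(1/12)<66$. □

### A.2. Proof of the lower bound in Theorem 5

If $w$ is bounded by a universal constant, the result follows from Theorem 3(i). We may therefore assume that $w$ is large.

**The problem.** Define
$$m=\Big\lceil\frac{1024\,\bar r}{r}\Big\rceil,\quad j=\Big\lceil\frac{L}{100\log w}\Big\rceil,\quad y=\frac{jn}{4m},\quad\theta=\sqrt{\frac{L}{100\,y}},\quad p=\frac{r\theta}{24\sigma}.$$
Then $j\le L\le m$, and substitution gives $j/(mp)=120\,\big(jV/(mrL)\big)^{3/2}$. We have $w/1025\le V/(mr)\le w/1024$ and $1/(100\log w)\le j/L\le1$. For large $w$, therefore,
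$$4\le\frac{j}{mp}\le w^{3/2}.\tag{15}$$
In particular $p\le1/4$, and so $\theta=24p\sigma/r\le1/2$.

There are $N\ge n$ arms. Each is a *candidate* or a *dud*. A candidate is good or poor in the sense of Section 5.2. A dud always pays a fixed amount in $[0,1/4]$ different from $\frac12-\sigma$, so one pull identifies it. The problem $\mathcal C$ consists of all instances in which at least a fraction $8/r$ of the arms are candidates, and at most a fraction $2p$ of the candidates are poor.

Consider the policy that samples arms uniformly until it meets a candidate, tests this candidate, and starts afresh if the test ends. By (9), one such cycle has expected regret at most $r/8+6p\sigma/\theta=3r/8$. A cycle is the last one with probability at least $(1-2p)(1-e^{-2})>3/8$. Hence $\mathcal C$ has type $(r,\sigma,\infty)$.

**Two priors.** Under $\mathbb P$, each arm is independently a candidate with probability $q=16/r\le1/2$, and each candidate is independently poor with probability $p$. Under $\mathbb P_0$, the candidates are chosen in the same way and are all good. Take $N$ so large that, under both priors, the instance lies outside $\mathcal C$ with probability less than $\delta$.

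Fix a policy with expected regret at most $\bar r$ on $\mathcal C$. Duds have gap at least $1/4$. So under $\mathbb P_0$, the expected number of pulls of duds is at most $4\bar r+n\delta\le8\bar r$. Each newly tried arm is a candidate with probability $q$. The expected number of candidates discovered is therefore at most $8\bar rq/(1-q)\le256\,\bar r/r$.

Recall that $\bar r\le V\le n/128$. By Markov's inequality, the following event has $\mathbb P_0$-probability at least $1/2$:
$$\mathcal G=\{\text{at most }m\text{ candidates are discovered, and they receive at least }n/2\text{ pulls}\}.$$

Number the candidates in their order of discovery. For a $j$-element set $B\subset\{1,\dots,m\}$, let $A_B$ be the event that the candidates numbered by $B$ receive more than $y$ pulls in total, within the $n$ rounds and before an $(m+1)$-th candidate is discovered.

Fix a run in $\mathcal G$ and draw $B$ uniformly. The fraction of the pulls of candidates that go to $B$ has mean $j/m$ and is at most $1$. It therefore exceeds $j/(2m)$ with probability at least $j/(2m)$, and in that case $A_B$ occurs. Consequently,
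$$\binom mj^{-1}\sum_B\mathbb P_0(A_B)\ge\frac j{4m}.\tag{16}$$

**Change of measure.** Under $\mathbb P$, the labels (good or poor) of the successively discovered candidates are i.i.d., and may be drawn in advance. Let $\mathbb P_B$ be $\mathbb P$ conditioned on $B$ being the set of poor labels among the first $m$.

Draw the payoffs of the candidates in $B$ from one common i.i.d. sequence. The event $A_B$ depends only on the first $s=\lfloor y\rfloor$ terms of this sequence, together with variables that have the same law under $\mathbb P_0$ and $\mathbb P_B$. Let $\Lambda$ be the likelihood ratio of these $s$ terms, poor against good. By the Cauchy–Schwarz inequality,
$$\mathbb P_0(A_B)^2\le\mathbb P_B(A_B)\,\mathbb E_0[\Lambda^{-1}],\qquad\mathbb E_0[\Lambda^{-1}]=\Big(1+\frac{4\theta^2}{1-\theta^2}\Big)^s\le e^{6\theta^2y}=e^{0.06L}.$$

Let $\pi$ be the $\mathbb P$-probability that poor arms are pulled more than $y$ times. By (16) and Jensen's inequality,
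$$\pi\ge p^j(1-p)^m\sum_B\mathbb P_B(A_B)\ge\Big(\frac{mp}j\Big)^je^{-2mp}\Big(\frac j{4m}\Big)^2e^{-0.06L}.$$
Using (15) and the definition of $j$, we obtain
$$\log(1/\pi)\le\tfrac32j\log w+j+2\log(4m)+0.06L\le0.085L+1+2\log(4mw).$$
Now $mw\le1025\,V/r\le1025\,(nL^2)^{1/3}$ and $\log n\le L$. So $\log(1/\pi)\le0.76L+O(\log L)$, and $\pi\ge2\delta$ once $n$ is large.

Hence, on some instance of $\mathcal C$, the regret exceeds $2\sigma\theta y$ with probability greater than $\delta$. It remains to note that
$$2\sigma\theta y=\frac\sigma{10}\sqrt{\frac{Ljn}m}\ge\frac V{100}\sqrt{\frac w{1025\log w}}.\qquad\square$$

### A.3. Proof of Theorem 6

**Lemma 2.** *In a problem with rate $(c,\alpha)$, for every integer $T\ge1$ and every $L\ge1$, some policy satisfies $\mathbb P_\nu(R_T>10^4cT^\alpha L^{1-\alpha})\le e^{-L}$ for all $\nu$.*

*Proof.* This is trivial if $L\ge T$. Otherwise take $m=2\lceil16(L+1)\rceil\le66L$, so that $t=\lceil2T/m\rceil\le2T/L$. Run RACE on the policy for horizon $t$. Apply (6) with $\sigma=1/2$, $D=16ct^\alpha$ and $x=L+1$. □

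**The policy for a known horizon.** Let
$$L_i=\psi(2^{i+1})+i+2,\qquad S=\sum_{i\ge0}L_i2^{-\gamma i}.$$
The sum is finite by (11) and the monotonicity of $\psi$. Let $J=\lfloor(1-\alpha)\log_2n\rfloor$. For $0\le i\le J$, put
$$N_i=n2^{-(1+\gamma)i}\ge1,\qquad T_i=\lceil L_iN_i\rceil,\qquad\varepsilon_i=10^4Sc\,N_i^{\alpha-1},\qquad x_i=n\varepsilon_i=10^4Sc\,2^in^\alpha.$$
Since $T_i\le2L_iN_i$ and $N_i^{2\alpha-1}\ge1$, we have
$$\sum_iT_i\varepsilon_i\le2Sx_0,\qquad T_i\varepsilon_i^2\ge L_i,\qquad n\varepsilon_i^2\ge S2^{\gamma i}\ge L_i.\tag{17}$$

The policy runs phases $J,J-1,\dots,0$ in this order, stopping after round $n$. (Note that $T_0\ge n$.) Phase $i$ runs the policy of Lemma 2 with parameters $(T_i,L_i)$. If it is completed, in round $n_i$ say, the policy records its arms and its average reward $\bar X_i$. From then on it monitors
$$\Gamma_i(u)=\sum_{s=n_i+1}^u(\bar X_i-X_s).$$

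*Alarm $i$* rings at the end of the first round $u$ with $\Gamma_i(u)>(2S+11)x_i$. Once any alarm has rung, the phases are abandoned. The policy then replays cyclically the arms of phase $i$, where $i$ is the largest index of an alarm that has rung so far.

Let $M_u=\sum_{s\le u}(X_s-\mu(I_s))$. For a completed phase $i$ and $u\ge n_i$,
$$R_u-R_{n_i}=\Gamma_i(u)+(u-n_i)(\mu^*-\bar X_i)+M_u-M_{n_i}.\tag{18}$$

Fix $j\le J$, and let $\mathcal A_j$ be the event on which the following hold.

- Every phase $i\ge j$ that is begun incurs regret at most $T_i\varepsilon_i$.
- Over every completed phase $i\ge j$, the increment of $M$ is at most $T_i\varepsilon_i$ in absolute value.
- $|M_u|\le x_j$ for all $u\le n$.

By Lemma 2, (F1) and (17),
$$\mathbb P(\mathcal A_j^c)\le3\sum_{i\ge j}e^{-L_i}+2e^{-L_j}\le e^{-\psi(2^{j+1})}.$$

**Claim.** *On $\mathcal A_j$ we have $R_n\le(4S+18)x_j$.*

*Proof.* On $\mathcal A_j$, every completed phase $i\ge j$ has $\mu^*-2\varepsilon_i\le\bar X_i\le\mu^*+\varepsilon_i$. Let $U$ be the first round at the end of which an alarm of index greater than $j$ rings, and let $U=n$ if there is none. The first $U$ rounds split into three consecutive parts, of which the last two may be empty.

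1. The phases $i\ge j$ cost at most $2Sx_0$, by (17).
2. From the completion of phase $j$ until alarm $j$ rings, we have $\Gamma_j\le(2S+11)x_j+1$. By (18), this part costs at most $(2S+15)x_j+1$.
3. The remaining rounds replay phase $j$. They cost at most $\lceil n/T_j\rceil T_j\varepsilon_j\le2x_j$, since a completed phase has $T_j\le n$.

So $R_U\le(4S+18)x_j$. For a phase $i>j$ completed by round $U$, (18) and $x_j\le x_i/2$ give
$$\Gamma_i(U)\le R_U+x_i+2x_j\le(2S+11)x_i.$$
Thus no alarm of index greater than $j$ rings in round $U$, and so $U=n$. □

The claim gives (12) at horizon $n$ for $2^j\le z<2^{j+1}$ and $j\le J$. For $z\ge2^{J+1}$ the bound is trivial, because $zn^\alpha>n$.

**Removing the horizon.** The function $\tilde\psi(z)=\psi(z)+1+(2/\alpha)\log z$ also satisfies (11). Run the above policy for $\tilde\psi$ in successive epochs of lengths $2^k$, $k\ge0$. Let $\tilde C$ be its constant.

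The epochs $k\le\ell=\lfloor\log_2n\rfloor$ cover the first $n$ rounds. In epoch $k$, apply the bound with $z_k=z2^{\alpha(\ell-k)/2}$. The failure probabilities sum to at most $e^{-\psi(z)-1}\sum_{k\le\ell}2^{k-\ell}\le e^{-\psi(z)}$. The regret bounds sum to
$$\tilde Cc\sum_{k\le\ell}z_k2^{\alpha k}\le7\tilde Ccz\,n^\alpha.\qquad\square$$

### A.4. Proofs of Theorem 7 and Corollary 2

We use the change of measure of Lai and Robbins [10], in the form given by Kaufmann et al. [9], at many scales simultaneously.

**Lemma 3.** *Let $\nu_0,\nu_1,\dots$ be instances with gap functions $\Delta_0,\Delta_1,\dots$ Suppose that positive numbers $\omega_k,\eta_k$ satisfy, for all arms $a$,*
$$\sum_{k\ge1}\omega_k\,\mathrm{KL}(\nu_0(a),\nu_k(a))\le\Delta_0(a),\qquad\Delta_0(a)+\Delta_k(a)\ge\eta_k\quad(k\ge1).$$
*Let $x\ge1$. If a policy has $\mathbb P(R_n>zx)\le e^{-\psi(z)}$ for all $z\ge1$ on all these instances, then*
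$$\sum_{k:\,n\eta_k\ge3x}\omega_k\Big(\psi\Big(\frac{n\eta_k}{3x}\Big)-2\Big)_+\le4x.$$

*Proof.* Let $\tau$ be the first round in which the running sum of $\Delta_0(I_t)$ exceeds $x$, and let $\tau=n$ if there is none. The event $A=\{\sum_{t\le n}\Delta_0(I_t)\le x\}$ is determined at time $\tau$, and $\mathbb P_0(A)\ge1-1/e>1/2$.

Suppose that $z_k=n\eta_k/(3x)\ge1$. On $A$, the regret under $\nu_k$ is at least $n\eta_k-x>z_kx$. So $\mathbb P_k(A)\le e^{-\psi(z_k)}$. The chain rule and the data processing inequality give
$$\mathbb E_0\sum_{t\le\tau}\mathrm{KL}(\nu_0(I_t),\nu_k(I_t))\ge\Big(\mathbb P_0(A)\log\frac1{\mathbb P_k(A)}-\log2\Big)_+\ge\frac{(\psi(z_k)-2)_+}2.$$
Multiply by $\omega_k$ and sum over $k$. The left side is then at most $\mathbb E_0\sum_{t\le\tau}\Delta_0(I_t)\le x+1\le2x$. □

*Proof of Theorem 7.* There is one reference arm, with mean $1/2$. For each $j\ge1$ there is also a group of $K_j=\lceil2^{(\gamma-1)j}\rceil$ arms. Let $\theta_j=2^{-j}$. In $\nu_0$, the arms of group $j$ have mean $(1-\theta_j)/2$. Every other instance is obtained from $\nu_0$ by raising a single arm, in some group $i$, to the mean $(1+\theta_i)/2$.

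*The rate.* Given $t$, let $J=\lceil(1-\alpha)\log_2t\rceil$. Go through the arms of groups $1,\dots,J$ in order. Pull an arm of group $j$ until its zeros outnumber its ones by $h_j=(J-j+1)2^j$. If all these arms are abandoned, pull the reference arm.

By (F3), the expected sum of $\Delta_0$ over the pulls of unraised arms is at most
$$Q\triangleq\sum_{j\le J}K_jh_j/2\le\sum_{j\le J}(J-j+1)2^{\gamma j}\le2^{\gamma+2}t^\alpha.$$
If an arm of group $i$ is raised, each pull of another arm costs an additional $\theta_i/2$. For $i>J$ this adds at most $t\theta_J\le t^\alpha$. For $i\le J$, the pulls made before the raised arm is reached add at most $Q$ in expectation. The pulls made after it is abandoned add at most $t\theta_ie^{-2(J-i+1)}\le t^\alpha$, by (F3). In all cases $\mathbb E[R_t]\le2Q+t^\alpha\le2^{\gamma+4}t^\alpha$.

*The tail.* Suppose that for every $n$ some policy satisfies the hypothesis of Lemma 3 with $x=Cn^\alpha$, where $C\ge1$ is fixed. By (F4), the divergence at a raised arm of group $j$ is at most $3\theta_j^2$. So the instances that raise an arm of group $j$ may be given $\omega=2^j/6$ and $\eta=\theta_j/2$. Their total weight is at least $2^{\gamma j}/6$.

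Put $z_j=n^{1-\alpha}2^{-j}/(6C)$, so that $2^{\gamma j}=n^\alpha(6Cz_j)^{-\gamma}$. Lemma 3 gives
$$\sum_{j\ge1:\,z_j\ge1}z_j^{-\gamma}(\psi(z_j)-2)_+\le24C(6C)^\gamma.$$
The terms $z_j^{-\gamma}$ in this range sum to at most $2$. Hence $\sum z_j^{-\gamma}\psi(z_j)$ is bounded uniformly in $n$.

By monotonicity, the integral in (11) over $[1\vee(z_j/2),z_j]$ is at most $2^\gamma z_j^{-\gamma}\psi(z_j)$. These intervals cover $[1,z_1]$, and $z_1\to\infty$ with $n$. So (11) holds. □

*Proof of Corollary 2.* We may assume that $x\ge1$. Take
$$\mu_0(a)=\frac12-\frac a8,\qquad\mu_j(a)=\frac12+\frac{2^{-j}-|a-2^{-j}|}8\quad(j\ge1).$$
Then $\Delta_0+\Delta_j\ge\eta_j\triangleq2^{-j}/8$, and $\mu_j(a)-\mu_0(a)=(a\wedge2^{-j})/4$. All the means lie in $[3/8,5/8]$, so the $\chi^2$ bound gives
$$\mathrm{KL}(\nu_0(a),\nu_j(a))\le\tfrac4{15}(a\wedge2^{-j})^2.$$
Since $\sum_j2^j(a\wedge2^{-j})^2\le4a$, Lemma 3 applies with $\omega_j=2^j/9$ and $\psi(z)=z$.

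Every $j\ge1$ with $2^j\le n/(96x)$ contributes at least $n/(432x)$ to the sum in the lemma. Therefore $1728\,x^2\ge n\lfloor\log_2(n/(96x))\rfloor$, which implies $x=\Omega(\sqrt{n\log n})$. □
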